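# The Price of Hidden Liquidity Stakes: How Closely Can Truthful Mechanisms Approximate RediSwap?

Claude

*Autonomous unpublished manuscript*

## Abstract

RediSwap sells the right to rebalance a constant function market maker (CFMM) in a second-price auction and refunds the proceeds to liquidity providers. Its analysis lets arbitrageurs pose as users, but not own part of the pool. We ask how far its guarantees extend when an arbitrageur may privately own up to a fraction $\theta$ of the liquidity.

We measure a mechanism by its *gap*: the worst-case relative amount by which it refunds less than RediSwap, moves the pool differently, or adds offsetting trades. Consider a smooth, strictly curved pool, bounded private beliefs, and a fixed number $n\ge2$ of arbitrageurs. We prove that the smallest gap of a truthful, individually rational mechanism with no deficit is:

- $\Theta(1)$ if arbitrageurs report only a price;
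- $\Theta(\sqrt\theta)$ if they also make an unverifiable claim about their stake;
- $\Theta(\theta)$ if they can hide a stake but cannot overstate it.

The lower bounds are independent of $n$. The matching mechanisms may burn surplus and pay arbitrageurs, and the lower bounds allow both.

**Keywords:** Decentralized Finance, MEV Redistribution, Mechanism Design, Lower Bounds

## 1 Introduction

When the external price of an asset moves, a CFMM keeps quoting the old price until an arbitrageur corrects it. The arbitrageur's profit is a form of Maximal Extractable Value (MEV). Liquidity providers (LPs) bear it as loss-versus-rebalancing (LVR) [2].

Zhang, Yang, and Zhang [1] proposed RediSwap to return this value. Each arbitrageur reports one number, its belief about the external price. The arbitrageur who values the rebalancing trade most performs it, and pays the second-highest value to the LPs. Similar auctions refund users. The mechanism is truthful, and arbitrageurs who submit fake user orders cannot reduce the refunds of real users.

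Users, however, are only one of the two groups that receive refunds. An arbitrageur can also join the other group, by holding LP shares under an unrelated address. If it is the runner-up, it then sets a price of which it collects a share, so it gains by exaggerating. One might hope that a small stake can be handled by an equally small change to the mechanism. We show that this requires a way to verify stakes.

### 1.1 This Work

We keep the private-belief model of [1] and give each arbitrageur a private stake in the pool. Let $\theta$ bound each stake and let $\tau\le n\theta$ be the sum of the individual bounds. We seek a mechanism that is truthful whatever the stakes are, and that approximates RediSwap's rebalancing step in three respects. It should refund nearly as much, move the pool to nearly the same state, and involve almost no offsetting trades. Its *gap* is the worst of the three relative errors.

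Our bounds on the gap concern these requirements jointly. Throughout, beliefs are bounded, the pool's curvature is bounded above and below, and mechanisms are individually rational and run no deficit.

### 1.2 Our Contributions

Section 4 studies RediSwap's own interface, a single price report. Suppose that every arbitrageur might hold some stake, however small, and that the pool's final price must lie within the range of the reports. Then the refund of a truthful mechanism is at most quadratic in the spread of the reports (Theorem 1). In particular, **when the arbitrageurs agree, the refund is zero**. On the same input, RediSwap refunds all of the LVR.

Sections 5 and 6 determine what richer interfaces achieve (Theorems 2–4).

| Arbitrageurs submit | Lower bound on the gap | Upper bound |
|---|---|---|
| a price | $\Omega(1)$ | $1$ |
| a price and an unverifiable stake | $\Omega(\sqrt\theta)$ | $O(\sqrt\tau)$ |
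| a price and a stake that cannot be overstated | $\Omega(\theta)$ | $O(\tau)$ |

The bounds match for every fixed $n\ge2$, and more generally whenever the number of possible stakeholders is bounded. The lower bounds need only one possible stakeholder. The second row covers dominant-strategy mechanisms with arbitrary unverifiable messages.

Thus asking about stakes helps even when the answers cannot be checked. Checking them improves the gap quadratically.

## 2 Related Work

**Mechanism design for AMMs.** RediSwap [1] and the am-AMM [3] compensate LPs by auctioning arbitrage rights. Chan, Wu, and Shi [4] and Li, Shi, and Zhang [5] study which incentive properties batch AMMs can have. Mazorra and Della Penna [8] study rebates whose recipients can split into several identities.

Otter [6] is a truthful batch AMM that sends its surplus outside the batch. Its authors show that any surplus returned to a strategic builder must be independent of the outcome, building on ideas from transaction fee mechanisms [7]. Theorem 1 is close in spirit. Our insider, however, injects no bids, holds an arbitrarily small share, and is also exposed to the pool's inventory. We know of no earlier quantitative bounds of the kind in the table.

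**Toeholds and externalities.** A bidder who owns part of the object for sale is known to overbid [9, 10]. Bulow, Huang, and Klemperer [11] and Maasland and Onderstal [12] analyze Bayesian equilibria of auctions with such shares. In our setting the shares are private and there is no prior. Bierbrauer and Netzer [14] obtain robustness to unknown social preferences by removing each agent's influence on the payoffs of others. Lemma 2 is a related necessary condition.

The closest construction is due to Fiat, Karlin, Koutsoupias, and Vidali [13]. They mix VCG with a small amount of a strongly truthful mechanism to resist slightly spiteful or altruistic bidders. Their guarantees hold in undominated strategies, and they leave lower bounds open. The small tranches in Section 6 adapt their device to a different externality and to exact dominant strategies.

**Tools.** We use Myerson's envelope and virtual-value arguments [15], Rochet's cycle inequalities [16], and VCG payments [18]. Reports that can be understated but not overstated are a case of Green and Laffont's partial verification [17].

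## 3 Model

### 3.1 The Basic Model

**CFMM pool.** The pool holds a risky asset and a numéraire, and has spot price $\pi$. Withdrawing $\ell$ units of the risky asset (depositing, if $\ell<0$) costs $\pi\ell+C(\ell)$, where $C$ is convex and $C(0)=C'(0)=0$. We state beliefs relative to $\pi$, and payments net of $\pi$ per unit traded.

An arbitrageur with belief $v$ would like to trade $z(v)=(C')^{-1}(v)$, for a profit of
$$\phi(v)=\max_\ell\,\big(v\ell-C(\ell)\big)=v\,z(v)-C(z(v)).$$
This is the potential value of the initial state in [1], that is, the LVR at belief $v$.

Beliefs lie in a bounded interval, which we scale to $[-3,3]$. On $Z=[z(-3),z(3)]$, we assume that $C$ is twice continuously differentiable with $1/\kappa\le C''\le\kappa$ for some $\kappa\ge1$. A constant-product pool with beliefs within 50% of the spot price is an example. **All hidden constants depend only on $\kappa$.** Writing $\psi(\ell)=\phi(C'(\ell))$, we have
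$$\phi'=z,\qquad \frac1\kappa\le z'\le\kappa,\qquad \frac{v^2}{2\kappa}\le\phi(v)\le\frac{\kappa v^2}2,\qquad \psi(z(v))=\phi(v),\qquad|\psi'(\ell)|\le\kappa|\ell|. \tag{1}$$

**Arbitrageurs.** There is a set $N$ of $n\ge2$ arbitrageurs, each submitting one report. Arbitrageur $i$ has a private belief $v_i$ and privately owns a fraction $\alpha_i\in[0,\theta_i]$ of the pool. The caps $\theta_i$ are public. Let $\theta=\max_i\theta_i$ and $\tau=\sum_i\theta_i$, and assume $0<\theta\le1/2$. We write $\phi_{(k)}$ for the $k$-th largest of the values $\phi(v_i)$, and set it to zero if there are fewer than $k$.

**Users.** We consider a block with no user transactions. This suffices for the lower bounds, and the remark in Section 6.2 adds users to our mechanisms.

### 3.2 Rebalancing Mechanisms

**Definition 1 (Mechanism).** A *mechanism* is a measurable map from reports $(v_i,\alpha_i)_{i\in N}$ to trades $x_i$, total payments $p_i\in\mathbb R$, and an amount $P$ received by the LPs. With $X=\sum_ix_i$, it must satisfy
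$$C(X)\le P\le\sum_ip_i.$$
The *refund* is $R=P-C(X)$. The surplus $\sum_ip_i-P$ is burned.

In RediSwap, an arbitrageur $w$ with the largest $\phi(v_w)$ trades $z(v_w)$ and pays $P=C(z(v_w))+\phi_{(2)}$. Definition 1 is more permissive than [1], since it allows burning and transfers to arbitrageurs.

**Definition 2 (Utility).** An arbitrageur $i$ of true type $(v,\alpha)$ has utility
$$vx_i-p_i+\alpha\,(P-vX).$$

The last term is its share of the change in the LPs' holdings. For $\alpha=0$ we recover the utility in [1].

### 3.3 Desired Properties

We distinguish three interfaces.

- **Price-only:** the outcome ignores the reported stakes.
- **Claimed stakes:** arbitrageur $i$ may report any stake in $[0,\theta_i]$.
- **Certified stakes:** arbitrageur $i$ may report any stake up to its true one.

**Definition 3 (Truthful, individually rational).** A mechanism is *truthful* if, whatever the others report, the true type maximizes utility among the permitted reports. It is *individually rational* (IR) if a truthful arbitrageur with no stake always has non-negative utility.

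A mechanism with arbitrary unverifiable messages, composed with its dominant strategies, is a truthful claimed-stake mechanism. Lower bounds for claimed stakes therefore apply to it.

**Definition 4 (Gap).** A mechanism has *gap at most $\varepsilon$* if the following hold at every report profile.

- **(G1) Refund:** $R\ge\phi_{(2)}-\varepsilon\phi_{(1)}$.
- **(G2) Rebalancing:** $|X-z(v_k)|\le\varepsilon|z(v_k)|$ for some $k$ with $\phi(v_k)\ge(1-\varepsilon)\phi_{(1)}$.
- **(G3) Volume:** $\sum_i|x_i|\le(1+\varepsilon)|X|$.

RediSwap has gap $0$, and the mechanism that never trades has gap $1$. The definition does not prescribe who trades, so a mechanism may divide the trade among many arbitrageurs.

## 4 Strawman Design: Price Reports Only

RediSwap itself is not truthful for stakeholders.

**Example 1.** Take the pool used in [1], with curve $xy=400$ and initial state $(4,100)$. An absolute price $q$ has potential value $4q+100-40\sqrt q$. Two arbitrageurs believe $q=4$ and $q=1$, giving values $36$ and $64$. The second wins, and the LPs are refunded $36$.

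Now let the first arbitrageur own 10% of the pool and report $1.21$. It still loses, and the pool makes the same trade. The refund rises to $60.84$, so the lie earns $2.484$.

A natural response is to keep the interface and redesign the rules. If the pool is to follow the reported prices, this fails for every positive cap.

**Theorem 1.** *Suppose $\theta_i>0$ for all $i$. Consider a truthful, IR, price-only mechanism that always satisfies $z(\min_iv_i)\le X\le z(\max_iv_i)$. Then at every profile,*
$$R\le n\kappa\,\big(\max_iv_i-\min_iv_i\big)^2.$$

The proof is in Appendix A.1. Its idea is that a report must be optimal both with and without a stake. The pool's marginal trade is then priced at the report that causes it. As all reports rise together, the LPs collect exactly what the trading curve would have charged.

The exponent is correct. Let each arbitrageur trade against its own $1/n$ of the pool, so that $x_i=z(v_i)/n$, $p_i=C(z(v_i))/n$, and $P=\sum_ip_i$. This mechanism meets the hypotheses. By strong convexity, its refund is at least $1/(2\kappa)$ times the variance of the numbers $z(v_i)$.

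## 5 Lower Bounds

**Theorem 2.** *There is a constant $c>0$, depending only on $\kappa$, such that for every $n\ge2$, every truthful IR mechanism has gap at least*

1. *$c\,\theta$ with certified stakes;*
2. *$c\sqrt\theta$ with claimed stakes;*
3. *$c$ with price-only reports.*

For example, take such a claimed-stake mechanism that moves the pool exactly as RediSwap does and has no offsetting trades. At some profile, its refund falls short of RediSwap's by an $\Omega(\sqrt\theta)$ fraction of the LVR.

The proof is in Appendix A.2. Informally, the square root arises as follows. A mechanism with gap $\varepsilon$ can let a clear runner-up trade only $O(\varepsilon)$. Exaggerating by $\Delta$ then costs the runner-up about $\varepsilon\Delta^2$ and earns its stake about $\theta\Delta$. The best lie is worth about $\theta^2/\varepsilon$, and an honest stakeholder must be compensated for giving it up.

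The compensation cannot be cash, because arbitrageurs without a stake would claim it too. It must come through a larger refund, of which the stakeholder receives only a fraction $\theta$. The refund must therefore rise by about $\theta/\varepsilon$. On average, the budget has room for only $O(\varepsilon)$.

## 6 Our Mechanisms

### 6.1 Mechanism Description

Both mechanisms are built from one auction, in which the pool's liquidity is divided into tranches.

**Tranche auction.** The parameters are a markup $\sigma\in(0,1/3]$, at most three tranche sizes $\lambda_k$ summing to $1$, and a bonus function $B\ge0$.

A *plan* $o$ gives each tranche a holder $h_k\in N$ and a level $\ell_k\in Z$. A tranche may instead be unsold, in which case $\ell_k=0$ and we set $v_{h_k}=0$. A plan determines
$$x_i=\sum_{k:h_k=i}\lambda_k\ell_k,\qquad c_i=(1+\sigma)\sum_{k:h_k=i}\lambda_kC(\ell_k),\qquad P=C(X)+B(\boldsymbol\ell).$$
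The reported value of the plan to arbitrageur $i$ is
$$w_i(o)=v_ix_i-c_i+\alpha_i(P-v_iX).$$
For $N'\subseteq N$, let $\mathrm{OPT}(N')$ be the maximum of $\sum_{i\in N'}w_i(o)$ over plans with holders in $N'$.

- **Trading rule:** Execute a plan $o$ attaining $\mathrm{OPT}(N)$, breaking ties lexicographically.
- **Payment rule:** Charge $p_i=c_i+\mathrm{OPT}(N\setminus i)-\sum_{j\ne i}w_j(o)$.
- **Refund rule:** Refund $B(\boldsymbol\ell)$.

Under the markup, the ideal level at belief $v$ and the profit it yields are
$$\hat z(v)=z\Big(\frac v{1+\sigma}\Big),\qquad\hat\phi(v)=(1+\sigma)\,\phi\Big(\frac v{1+\sigma}\Big).$$
Below, $K$ is a sufficiently large constant depending on $\kappa$, and $[a]^+=\max(a,0)$.

**Mechanism for claimed stakes.** Take $\sigma=\sqrt\tau$ and sizes $(\lambda_0,\lambda_1,\lambda_2)=(1-2\sigma,\sigma,\sigma)$. Allow only plans in which no arbitrageur holds both small tranches. Run the auction with
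$$B(\boldsymbol\ell)=\Big[\min\{\psi(\ell_1),\psi(\ell_2)\}-K\sigma\max\{\psi(\ell_1),\psi(\ell_2)\}\Big]^+.$$
The second price is thus read from a trade that the runner-up actually makes. A stakeholder can raise the refund only by paying to distort that trade.

**Mechanism for certified stakes.** Take $\sigma=K\tau$, a single tranche, and $B=0$. After running the auction, add the refund $R=\hat\phi_{(2)}$ to $P$. Then rebate $\alpha_i(H_i-R)$ to each arbitrageur $i$, where $H_i=\max_{j\ne i}\hat\phi(v_j)$. A certified share is thus paid the largest refund that its owner could have caused by lying.

### 6.2 Analysis of Our Mechanisms

**Theorem 3.** *If $\tau$ is below a constant depending only on $\kappa$, the claimed-stake mechanism runs no deficit, is truthful and IR, and has gap $O(\sqrt\tau)$.*

**Theorem 4.** *If $\tau$ is below a constant depending only on $\kappa$, the certified-stake mechanism runs no deficit, is truthful and IR, and has gap $O(\tau)$.*

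For larger $\tau$, never trading achieves the same bounds. Both mechanisms also satisfy a stronger participation condition: every truthful arbitrageur does at least as well as by keeping its stake and letting the mechanism run without it. The proofs are in Appendices A.3–A.5.

**Remark.** Either mechanism can replace the last sub-bundle of RediSwap. With zero swap fee, the sub-bundles for user transactions restore the initial state and pay the LPs nothing, so stakes do not affect them. Each is a second-price auction in which the true price is an optimal report. The combined mechanism is therefore truthful for an arbitrageur that submits no fake orders. A user's outcome still depends only on that user's order and the price reports, so Sybil-proofness in the sense of [1] is preserved.

## 7 Conclusion, Discussion, and Future Works

For a fixed number of arbitrageurs, we determined up to constants how closely a truthful mechanism can follow RediSwap when arbitrageurs may own liquidity. Three questions remain.

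**Many small stakeholders.** Our lower bounds use the largest cap, while our upper bounds use the sum of the caps. We have not determined the dependence on the number of stakeholders.

**Other requirements.** We do not claim Theorem 2 for mechanisms that satisfy (G1) alone. We also do not know whether the upper bounds can be attained without burning.

**What a certificate proves.** Theorem 4 assumes that a certified stake is real economic exposure. If LP tokens can be borrowed or hedged at no cost, a proof of ownership becomes an unverifiable claim. Intermediate costs of overstating a stake would be interesting to study.

## A Missing Proofs

We use the following standard fact.

**Lemma 1 ([15]).** *Let $a,b$ be real functions on an interval, with $U(v):=va(v)-b(v)\ge va(w)-b(w)$ for all $v,w$. Then $a$ is non-decreasing and $U(w)-U(v)=\int_v^wa(t)\,dt$.*

### A.1 Proof of Theorem 1

**Lemma 2.** *In a truthful price-only mechanism, fix all reports except that of an arbitrageur $i$ with $\theta_i>0$. View $P$ and $X$ as functions of its report. Then for all $v,w$,*
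$$\big[P(w)-vX(w)\big]-\big[P(v)-vX(v)\big]=\int_v^w\big(X(w)-X(t)\big)\,dt.$$

*Proof.* Apply Lemma 1 to $(x_i,p_i)$ and to $(x_i-\theta_iX,\;p_i-\theta_iP)$. Subtracting the two identities and dividing by $\theta_i$ gives
$$[P(w)-wX(w)]-[P(v)-vX(v)]=-\int_v^wX(t)\,dt.$$
Add $(w-v)X(w)$ to both sides. ∎

*Proof of Theorem 1.* Let a number $a$ and all entries of a profile $\mathbf v$ lie in an interval of length $\delta$. Move from $(a,\dots,a)$ to $\mathbf v$ one report at a time. Throughout, $X$ stays in an interval of length at most $\kappa\delta$. By Lemma 2, each move changes $P-aX$ by at most $\kappa\delta^2$.

Now write $R=(P-aX)+(aX-C(X))$. The second term is at most $\phi(a)$, with equality at $(a,\dots,a)$, where $X=z(a)$. Hence
$$R(\mathbf v)\le R(a,\dots,a)+n\kappa\delta^2. \tag{2}$$

At the zero profile, IR gives $p_i\le0$ for all $i$, so $R=0$. Apply (2) to the successive unanimous profiles with beliefs $0,a/r,2a/r,\dots,a$. This gives $R(a,\dots,a)\le n\kappa a^2/r$ for every positive integer $r$, so $R(a,\dots,a)=0$. Finally, apply (2) with $a=\min_iv_i$. ∎

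### A.2 Proof of Theorem 2

Fix a truthful IR mechanism with gap at most $\varepsilon$. We may assume that $\varepsilon$ is positive and smaller than a suitable constant. Number the arbitrageurs so that $\theta_2=\theta$, and consider the following profiles:

- arbitrageur 1 reports $(u,0)$, with $u\in[1,2]$;
- arbitrageur 2 reports $(v,\alpha)$, with $v\in[0,2]$ and $\alpha\in\{0,\theta\}$;
- everyone else reports $(0,0)$.

We write outcomes as functions of $(u,v)$, with superscript $\alpha$. Let $M=\max(u,v)$ and $m=\min(u,v)$.

Since $\phi$ is convex and $\phi(0)=0$, the arbitrageur $k$ in (G2) has $v_k\ge(1-\varepsilon)M$. In particular $X>0$, and Definition 4 gives
$$R\ge\phi(m)-O(\varepsilon), \tag{3}$$
$$X=z(M)\pm O(\varepsilon),\qquad C(X)=Mz(M)-\phi(M)\pm O(\varepsilon), \tag{4}$$
$$\sum_i[-x_i]^+=O(\varepsilon),\qquad\sum_i[x_i]^+\le X+O(\varepsilon). \tag{5}$$
By IR, $p_i\le0$ for $i\ge3$, so $P\le p_1+p_2$. Denote the truthful utilities of the first two arbitrageurs by $U_1^\alpha$ and $U_2^\alpha$. IR gives $U_1^\alpha\ge0$ and $U_2^0\ge0$.

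The next two lemmas never overstate a stake, so they hold for all three interfaces.

**Lemma 3 (The runner-up trades little).** *If $v<u$, then $|x_2^0(u,v)|=O(\varepsilon)/(u-v)$.*

*Proof.* At the profile $(u,u)$ with no stake, (3) and (5) give
$$U_1^0+U_2^0\le u(x_1+x_2)-P\le uX-C(X)-R+O(\varepsilon)\le O(\varepsilon).$$
Thus $U_2^0(u,u)=O(\varepsilon)$. Arbitrageur 2 of type $(u,0)$ could report $(v,0)$ and obtain $U_2^0(u,v)+(u-v)x_2^0(u,v)$. Hence $(u-v)x_2^0(u,v)\le O(\varepsilon)$. The lower bound on $x_2^0$ follows from (5). ∎

**Lemma 4 (The budget is tight).** *For $(u,v)$ uniform on $[1,2]^2$,*
$$\mathbb E\big[R^\theta-\phi(m)\big]\le O(\varepsilon)-\frac{\theta}{12\kappa}.$$

*Proof.* **First step: the stakeholder's utility.** Let $\eta\in(0,1]$. Arbitrageur 2 of type $(1,\theta)$ can report $(u-\eta,0)$. By Lemma 3, its profit from trading is then
$$U_2^0(u,u-\eta)+(1-u+\eta)\,x_2^0(u,u-\eta)\ge-O(\varepsilon/\eta).$$
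By (3) and (4), the LPs' payoff at belief $1$ is
$$P-X\ge\phi(u-\eta)+uz(u)-\phi(u)-z(u)-O(\varepsilon)\ge(u-1)z(u)-O(\eta+\varepsilon).$$
Truthfulness therefore implies
$$U_2^\theta(u,1)\ge\theta(u-1)z(u)-O(\theta\eta+\varepsilon/\eta). \tag{6}$$

**Second step: the revenue.** From here on, all outcomes have superscript $\theta$. Lemma 1 and IR give
$$U_1\ge\int_1^ux_1(t,v)\,dt,\qquad U_2=U_2(u,1)+\int_1^v(x_2-\theta X)(u,t)\,dt.$$
Substitute these into
$$P\le p_1+p_2=ux_1+vx_2+\theta(P-vX)-U_1-U_2.$$
We obtain $R\le A_1+A_2$, where
$$A_1=ux_1-\int_1^ux_1(t,v)\,dt+vx_2-\int_1^vx_2(u,t)\,dt-C(X),$$
$$A_2=\theta\Big(P-vX+\int_1^vX(u,t)\,dt\Big)-U_2(u,1).$$

The trades are bounded by (4) and (5), so Fubini's theorem gives
$$\mathbb E[A_1]=\mathbb E\big[(2u-2)x_1+(2v-2)x_2-C(X)\big].$$
Both coefficients lie in $[0,2M-2]$. By (4) and (5),
$$\mathbb E[A_1]\le\mathbb E\big[\phi(M)-(2-M)z(M)\big]+O(\varepsilon)=\mathbb E[\phi(m)]+O(\varepsilon).$$
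The equality holds because both $\mathbb E[\phi(M)-\phi(m)]$ and $\mathbb E[(2-M)z(M)]$ equal $\int_1^2 2(t-1)(2-t)z(t)\,dt$.

For $A_2$, (4) gives
$$\int_1^vX(u,t)\,dt=\begin{cases}(v-1)z(u)\pm O(\varepsilon)&\text{if }v\le u,\\(u-1)z(u)+\phi(v)-\phi(u)\pm O(\varepsilon)&\text{if }v>u.\end{cases}$$
In both cases, the bracket in $A_2$ equals $R-\phi(u)+(u-1)z(u)\pm O(\varepsilon)$. With (6), this yields
$$A_2\le\theta\big(R-\phi(u)\big)+O(\theta\eta+\varepsilon/\eta).$$

In particular $R$ is bounded, so $D=\mathbb E[R-\phi(m)]$ is finite. Combining the two estimates,
$$(1-\theta)D\le-\theta\,\mathbb E[\phi(u)-\phi(m)]+O(\theta\eta+\varepsilon/\eta).$$
Since $\phi'\ge1/\kappa$ on $[1,2]$, the expectation on the right is at least $\mathbb E[u-m]/\kappa=1/(6\kappa)$. Choose the constant $\eta$ so that the $O(\theta\eta)$ term is at most $\theta/(12\kappa)$. Dividing by $1-\theta\in[1/2,1]$ finishes the proof. ∎

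*Proof of Theorem 2.* **Certified stakes.** By (3), the expectation in Lemma 4 is at least $-O(\varepsilon)$. Hence $\theta=O(\varepsilon)$.

**An estimate for the other two cases.** Let $Q=[7/4,2]\times[1,5/4]$ and $0<\Delta\le1/4$. For $(u,v)\in Q$, define
$$L(u,v)=\big[P^0(u,v+\Delta)-vX^0(u,v+\Delta)\big]-\big[P^\theta(u,v)-vX^\theta(u,v)\big].$$
This is what the LPs gain, at belief $v$, when arbitrageur 2 hides its stake and exaggerates by $\Delta$. Both profiles have $M=u$, so (3) and (4) give
$$L\ge\phi(v+\Delta)-R^\theta(u,v)-O(\varepsilon)\ge\frac\Delta\kappa-\big(R^\theta(u,v)-\phi(v)\big)-O(\varepsilon).$$
On $[1,2]^2$, the function $R^\theta-\phi(m)$ is at least $-O(\varepsilon)$ by (3), and has mean at most $O(\varepsilon)$ by Lemma 4. Since $Q$ has area $1/16$, its mean on $Q$ is also at most $O(\varepsilon)$. Thus, for a constant $K_1>0$,
$$\mathbb E_Q[L]\ge\Delta/\kappa-K_1\varepsilon. \tag{7}$$

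**Claimed stakes.** Fix $(u,v)\in Q$ and let $T(w,\alpha)=v\,x_2^\alpha(u,w)-p_2^\alpha(u,w)$. Three deviations must be unprofitable: type $(v,\theta)$ reporting $(v+\Delta,0)$, type $(v+\Delta,0)$ reporting $(v,0)$, and type $(v,0)$ reporting $(v,\theta)$. In that order, they give
$$\begin{aligned}
T(v,\theta)&\ge T(v+\Delta,0)+\theta L(u,v),\\
T(v+\Delta,0)+\Delta\,x_2^0(u,v+\Delta)&\ge T(v,0)+\Delta\,x_2^0(u,v),\\
T(v,0)&\ge T(v,\theta).
\end{aligned}$$
Adding them,
$$\theta L(u,v)\le\Delta\big[x_2^0(u,v+\Delta)-x_2^0(u,v)\big].$$
The integral of the bracket over $v\in[1,5/4]$ is
$$\int_{5/4}^{5/4+\Delta}x_2^0(u,t)\,dt-\int_1^{1+\Delta}x_2^0(u,t)\,dt.$$
This is $O(\varepsilon\Delta)$ by Lemma 3, because $u-t\ge1/4$. Together with (7),
$$\theta\,(\Delta/\kappa-K_1\varepsilon)\le O(\varepsilon\Delta^2).$$
Take $\Delta=2\kappa K_1\varepsilon$, which is at most $1/4$ for small $\varepsilon$. Then $\theta\varepsilon=O(\varepsilon^3)$, so $\varepsilon=\Omega(\sqrt\theta)$.

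**Price-only reports.** The superscripts are now irrelevant. Lemma 2 and (4) give $L=O(\varepsilon)$ on $Q$. Taking $\Delta=1/4$ in (7) yields $\varepsilon=\Omega(1)$. ∎

### A.3 Analysis of the Tranche Auction

**Lemma 5.** *The tranche auction is truthful with claimed stakes. A truthful arbitrageur does at least as well as by staying out.*

*Proof.* Suppose plan $o$ is chosen. The utility of arbitrageur $i$ is its true value $w_i(o)$, plus $\sum_{j\ne i}w_j(o)$, minus $\mathrm{OPT}(N\setminus i)$. The last term does not depend on its report, and a truthful report makes the auction maximize the sum of the first two.

The plan chosen without $i$ remains available. At that plan, the expression equals $\alpha_i(P-v_iX)$, which is $i$'s payoff from staying out. ∎

Let $\mu=\max_{i\in N}|v_i|$. By (1), $\phi_{(1)}$ and $\hat\phi_{(1)}$ are $\Theta(\mu^2)$, and
$$\hat z(v_i)=z(v_i)\pm O(\sigma\mu),\qquad\hat\phi(v_i)=\phi(v_i)\pm O(\sigma\mu^2). \tag{8}$$
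The second estimate also holds for the order statistics. Define the *stake-free score* of a plan by
$$W(o)=\sum_k\lambda_k\big(v_{h_k}\ell_k-(1+\sigma)C(\ell_k)\big).$$
Let $S(N')$ be its maximum over plans with holders in $N'$, and put
$$\rho=S(N)-\sum_{i\in N}\big(S(N)-S(N\setminus i)\big).$$

**Lemma 6.** *Consider either auction of Section 6.1, assuming $K\sigma\le1$ in the claimed-stake case. Let $\lambda=\min_k\lambda_k$, and suppose $\tau/\lambda\le1/(12\kappa^2)$. With constants independent of $K$, the chosen plan $o$ satisfies:*

1. *$|\ell_k-\hat z(v_{h_k})|=O(\tau\mu/\lambda)$ for every $k$;*
2. *$\sum_k\lambda_k\hat\phi(v_{h_k})\ge W(o)\ge S(N)-O(\tau\mu^2)$;*
3. *$\sum_ip_i-C(X)\ge\rho+\sigma C(X)-O(\tau\mu^2)$.*

*Proof.* Fix $N'\subseteq N$. The objective defining $\mathrm{OPT}(N')$ is $W+J$, where $J=\sum_{i\in N'}\alpha_i(P-v_iX)$.

Suppose two plans have levels bounded by $Y$ in absolute value and differing by at most $d$. Then their values of $X$, $C(X)$, and $B$ differ by at most $d$, $\kappa Yd$, and $2\kappa Yd$, respectively. So their values of $J$ differ by at most
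$$\tau(3\kappa Y+\mu)\,d. \tag{9}$$

Let $o'$ attain $\mathrm{OPT}(N')$, and let $d=\max_k|\ell_k-\hat z(v_{h_k})|$ for this plan. Keep its holders and move each level to $\hat z(v_{h_k})$. By strong concavity, $W$ rises by at least $\lambda d^2/(2\kappa)$. Optimality of $o'$ and (9), with $Y=\kappa\mu+d$, give
$$\frac{\lambda d^2}{2\kappa}\le\tau\big(3\kappa d+(3\kappa^2+1)\mu\big)d.$$
As $6\kappa^2\tau/\lambda\le1/2$, we get $d=O(\tau\mu/\lambda)$. This proves item 1.

All levels of $o'$ are therefore $O(\mu)$, and so are those of a plan attaining $S(N')$. Since $J$ vanishes when all levels are zero, (9) shows that $|J|=O(\tau\mu^2)$ at both plans. Hence
$$\mathrm{OPT}(N')=S(N')\pm O(\tau\mu^2),\qquad W(o')\ge S(N')-O(\tau\mu^2).$$
Taking $N'=N$ proves item 2, whose first inequality holds by the definition of $\hat\phi$.

For item 3, an arbitrageur with no tranche has $p_i\ge0$, because $o$ is then a plan for $N\setminus i$. Each of the at most three holders pays
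$$\begin{aligned}p_i&=v_ix_i+\alpha_i(P-v_iX)+\mathrm{OPT}(N\setminus i)-\mathrm{OPT}(N)\\&\ge v_ix_i-\big(S(N)-S(N\setminus i)\big)-O(\tau\mu^2).\end{aligned}$$
By convexity of $C$, we have $\sum_iv_ix_i\ge W(o)+(1+\sigma)C(X)$. Summing the payments gives item 3, by item 2 and the fact that $S(N)\ge S(N\setminus i)$ for all $i$. ∎

### A.4 Proof of Theorem 3

Lemma 5 gives truthfulness and IR. Here $\lambda=\sigma$ and $\tau=\sigma^2$, so Lemma 6 applies for small $\tau$. If $\mu=0$, all trades and payments vanish. Assume $\mu>0$. Until $K$ is chosen, no hidden constant depends on it.

**Holders.** We have $S(N)=(1-\sigma)\hat\phi_{(1)}+\sigma\hat\phi_{(2)}$. Item 2 of Lemma 6 gives
$$(1-2\sigma)\big[\hat\phi_{(1)}-\hat\phi(v_{h_0})\big]+\sigma\big[\hat\phi_{(1)}+\hat\phi_{(2)}-\hat\phi(v_{h_1})-\hat\phi(v_{h_2})\big]\le O(\sigma^2\mu^2).$$
No arbitrageur holds both small tranches. So the larger of $\hat\phi(v_{h_1})$ and $\hat\phi(v_{h_2})$ is at most $\hat\phi_{(1)}$, and the smaller is at most $\hat\phi_{(2)}$. Both brackets are thus non-negative, and each of these two bounds is tight up to $O(\sigma\mu^2)$.

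Item 1 and (8) give $\ell_k=z(v_{h_k})\pm O(\sigma\mu)$. By (1), $\psi(\ell_k)=\phi(v_{h_k})\pm O(\sigma\mu^2)$. We conclude that
$$\phi(v_{h_0})\ge(1-O(\sigma))\,\phi_{(1)},\qquad R=\big[\phi_{(2)}-K\sigma\phi_{(1)}\pm O(\sigma\phi_{(1)})\big]^+. \tag{10}$$

**Rebalancing and volume.** For small $\sigma$, (10) shows that the large tranche is sold and that $|z(v_{h_0})|=\Omega(\mu)$. Moreover,
$$X=z(v_{h_0})\pm O(\sigma\mu),\qquad\sum_i|x_i|\le\sum_k\lambda_k|\ell_k|\le|X|+O(\sigma\mu).$$
So (G2) and (G3) hold with $\varepsilon=O(\sigma)$. Also $C(X)=\Omega(\mu^2)$.

**Budget and refund.** Only the two highest values affect $S(N)$, and direct substitution gives $\rho=(1-2\sigma)\hat\phi_{(2)}+2\sigma\hat\phi_{(3)}$. For small $\sigma$, the term $\sigma C(X)$ in item 3 exceeds the error $O(\sigma^2\mu^2)$. Therefore
$$\sum_ip_i-C(X)\ge(1-2\sigma)\hat\phi_{(2)}\ge\big[\phi_{(2)}-O(\sigma\phi_{(1)})\big]^+.$$
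Choose $K$ larger than the sum of the hidden constant here and the one in the formula for $R$ in (10). Then require $\tau$ to be small enough that $K\sigma\le1$.

It follows that $0\le R\le\sum_ip_i-C(X)$, so there is no deficit. By (10), (G1) holds with $\varepsilon=O(\sigma)=O(\sqrt\tau)$. ∎

### A.5 Proof of Theorem 4

**Incentives.** Suppose arbitrageur $i$ has stake $\alpha$ and certifies $\alpha'\le\alpha$. It receives its utility from the tranche auction, plus
$$\alpha R+\alpha'(H_i-R)=\alpha H_i-(\alpha-\alpha')(H_i-R).$$
The number $H_i$ does not depend on its report, and $R\le H_i$ always holds. So this extra term is at most $\alpha H_i$, with equality under truthful reporting. By Lemma 5, truthful reporting also maximizes the utility from the auction.

If $i$ stays out, the refund is again at most $H_i$. Lemma 5 therefore gives the participation condition as well, and in particular IR.

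**Budget.** The case $\mu=0$ is again trivial. Apply Lemma 6 with $\lambda=1$, $S(N)=\hat\phi_{(1)}$, and $\rho=\hat\phi_{(2)}$. The holder $h$ satisfies
$$\hat\phi(v_h)\ge\hat\phi_{(1)}-O(\tau\mu^2),\qquad X=\hat z(v_h)\pm O(\tau\mu). \tag{11}$$
For small $\tau$, it follows that $|v_h|=\Omega(\mu)$ and $C(X)=\Omega(\mu^2)$, with constants independent of $K$. The rebates total at most $\tau\hat\phi_{(1)}=O(\tau\mu^2)$. By item 3, the payments net of rebates exceed $C(X)+R$ by at least
$$K\tau\,C(X)-O(\tau\mu^2).$$
Choose $K$ so that this is non-negative, and then require $K\tau\le1/3$.

**Gap.** Since $R=\hat\phi_{(2)}$, (8) gives (G1) with $\varepsilon=O(\sigma)=O(\tau)$. Equations (8) and (11) give (G2) with the same bound. Only one arbitrageur trades, so (G3) holds exactly. ∎
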